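\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,natbib,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{The Best Covariate Shift for\\ Multi-Fidelity Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-fidelity quantile regression links a high-fidelity (HF) conditional distribution to a low-fidelity (LF) one on the probability scale. Its existing theory gives both samples the same covariate distribution. We determine how far its rate at a prespecified point can be improved by moving the LF covariates. Suppose that there are $n_L\ge n_H$ LF and $n_H$ HF observations in dimension $p$, that the LF distribution and the link have H\"older exponents $\beta_L,\beta_u\in(0,1]$ in the covariate, and that the link and the HF covariates have densities bounded above and below. Over all LF designs that do not see the HF sample, including sequential ones, the minimax rate is
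\[
n_H^{-\beta_u/(2\beta_u+p)}+(n_Hn_L)^{-\beta_L/(3\beta_L+p)},
\]
up to a factor $\log n_L$ in the second term. That term is unavoidable even if the link is constant in the covariate and the LF distribution at the target point is known. A multilevel estimator attains the rate from an i.i.d.\ LF sample with a graded density. Sampling uniformly from a cube around the target gives a worse LF term, whatever the size of the cube. Placing LF runs at the observed HF covariates removes the second term.
\end{abstract}

\section{Introduction}

A laboratory that wants to assess a new candidate usually has two sources of information. One is a small archive of accurate measurements on other candidates. The other is a cheap simulator, or a large data set produced by one. The archive cannot easily be changed, but the inputs of the simulator are a matter of choice. It is natural to run it most often near the candidate of interest.

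\citet{LZ} proposed multi-fidelity quantile regression (MFQR) to combine such sources. Their wrapper estimator passes each high-fidelity (HF) response through an estimate of the low-fidelity (LF) conditional distribution function. It takes a local quantile of the results and maps that level back. When the two samples share one covariate density, their Corollary~1 bounds the error at a point by
\begin{equation}\label{eq:LZ}
O_p\!\left(n_H^{-\beta_u/(2\beta_u+p)}+\Big(\frac{\log n_L}{n_L}\Big)^{\beta_L/(2\beta_L+p)}\right).
\end{equation}
We call the first term the \emph{oracle term}, since it remains when the LF distribution is known. The second is the \emph{LF term}. It dominates when the LF distribution is rough and $n_L$ is not very large.

They leave covariate shift as an open direction. A shift can help, because LF observations moved towards the target point $x_0$ reduce the LF error there. However, the level has to be learned at the HF covariates, and this also takes LF data. We ask what the best compromise can achieve.

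\subsection{Overview}

We work with the following form of the link in Remark~1 of \citet{LZ}.

\begin{assumption}[Quantile link]\label{ass:link}
For every $x$ there is a distribution function $g_x$ on $[0,1]$ such that the HF and LF conditional distribution functions satisfy
\[
F^H(y\mid x)=g_x\big(F^L(y\mid x)\big)\qquad\text{for all }y .
\]
\end{assumption}

The HF quantile $q_\tau(x)$ is then the LF quantile at the level $u_\tau(x)=g_x^{-1}(\tau)$. We call an LF design \emph{HF-blind} if each LF covariate is chosen, possibly at random, using only the earlier LF observations. This covers every LF covariate distribution, every fixed design, and active learning of an LF model that is trained without the HF sample.

Under the H\"older and density conditions of Assumption~\ref{ass:class} below, and for $n_L\ge n_H$, we show that the best HF-blind design replaces the LF term of \eqref{eq:LZ} by
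\[
(n_Hn_L)^{-\beta_L/(3\beta_L+p)} .
\]
The upper and lower bounds differ by at most a factor $\log n_L$. Table~\ref{tab:rates} compares this with other designs.

\begin{table}[ht]
\centering\small
\caption{The LF term of the risk at $x_0$, under Assumptions~\ref{ass:link}--\ref{ass:class} with $n_L\ge n_H$ and $\beta=\beta_L$. The oracle term is added in each row. Rows 3 and 4 are sharp up to $\log n_L$. Row 3 needs $0\le t<1$ and $n_L\ge n_H^{1+2\beta/p}$.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
LF design & LF term & Source\\
\midrule
No shift & at most $(\log n_L/n_L)^{\beta/(2\beta+p)}$ & \eqref{eq:LZ}\\
Uniform on a cube containing $x_0$ & at least $(n_Hn_L)^{-\beta/(4\beta+p)}$ & Prop.~\ref{prop:two}\\
Density $\asymp\|x-x_0\|^{-tp}$ & $(n_H^tn_L)^{-\beta/((2+t)\beta+p)}$ & Cor.~\ref{cor:power}\\
Best HF-blind design & $(n_Hn_L)^{-\beta/(3\beta+p)}$ & Cors.~\ref{cor:lower}, \ref{cor:upper}\\
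Runs at the HF covariates & at most $n_L^{-1/3}$ & Cor.~\ref{cor:nested}\\
\bottomrule
\end{tabular}
\end{table}

The exponent has a simple reading. To reach accuracy $\varepsilon$, the LF data must determine $F^L$ to accuracy $\varepsilon$ at about $1/\varepsilon$ of the HF covariates. A blind design can only do so by covering a volume $1/(n_H\varepsilon)$ with intensity $\varepsilon^{-2-p/\beta_L}$. This costs $\varepsilon^{-3-p/\beta_L}/n_H$ observations. The lower bound shows that this cost cannot be avoided, and the upper bound shows that all other costs are no larger.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:upper} gives the estimator and the design that match it. Section~\ref{sec:designs} treats three other designs. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

The closest work is \citet{LZ}, from which we take the model and the wrapper construction. They prove upper bounds without covariate shift. The transformed response $F^L(Y^H\mid X)$ is, up to reflection, the placement value of ROC regression \citep{PC}. Related maps are used for recalibration \citep{CIL}, for transfer by quantile matching \citep{ZWLH}, and for treatment effects \citep{GRLR}. We know of no lower bound over LF designs in this literature.

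Minimax theory for covariate shift mostly gives the source and target the same conditional law \citep{KM,PMW}. Rates that multiply the two sample sizes can arise there \citep{Zam}. \citet{RCS} and \citet{CP} allow the regression functions to differ, with discrepancies that are bounded in size or controlled by a transfer function. In our problem the link is a whole unknown distribution function, and the product $n_Hn_L$ comes from the overlap of the two designs.

Our estimator borrows from nested simulation \citep{GJ} and multilevel Monte Carlo \citep{Giles}. The telescoping sum of indicators, and the bound $m^{-1/2}$ on the variance of a correction with $m$ inner draws, are from \citet[Section~2.2]{GH}. \citet{WBHJT} study the related problem of estimating a quantile of the arm means in an infinite-armed bandit. In these works one can draw inner samples exactly at the outer points, as in the nested designs common in multi-fidelity modeling \citep{KO}. An HF-blind design cannot do this. To invert a non-monotone estimate we use rearrangement \citep{DV,CFG}.

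The lower bound combines known devices. Oscillating perturbations that Gaussian noise erases come from deconvolution \citep{Fan}, and a similar effect appears in \citet{WBHJT}. Random rough nuisance functions are used by \citet{SGWH} and \citet{KBRW}, and the former also split a sparse random design into small clusters. We arrange these devices so that the LF sample enters only through one posterior variance. This is what lets a single proof cover every HF-blind design.

\section{A lower bound for HF-blind designs}\label{sec:lower}

Fix $\tau\in(0,1)$ and $x_0\in[0,1]^p$. We write $\|\cdot\|$ for the maximum norm and $|A|$ for the volume or cardinality of $A$. The HF pairs $(X_i^H,Y_i^H)$, $i\le n_H$, are i.i.d. The design selects $X_j^L\in[0,1]^p$, $j\le n_L$, and $Y_j^L$ is then a fresh draw from $F^L(\cdot\mid X_j^L)$.

\begin{assumption}\label{ass:class}
For constants $\beta_L,\beta_u\in(0,1]$, $M>0$ and $\kappa>1$, and all $x,x'\in[0,1]^p$:
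\begin{enumerate}[label=(\roman*)]
\item $X^H$ has a density on $[0,1]^p$ with values in $[1/\kappa,\kappa]$;
\item $F^L(\cdot\mid x)$ is a distribution on $[0,1]$ with density at least $1/\kappa$;
\item $\sup_y|F^L(y\mid x)-F^L(y\mid x')|\le M\|x-x'\|^{\beta_L}$;
\item $g_x$ has a density with values in $[1/\kappa,\kappa]$, and $\sup_u|g_x(u)-g_{x'}(u)|\le M\|x-x'\|^{\beta_u}$.
\end{enumerate}
\end{assumption}

Let $\mathcal P$ be the class defined by Assumptions~\ref{ass:link} and \ref{ass:class}. For a design $S$, the minimax risk is
\[
R(S)=\inf_{\hat q}\ \sup_{P\in\mathcal P}\ \E_P|\hat q-q_\tau(x_0)| .
\]
Constants $c,C>0$ depend only on $p,\tau,\beta_L,\beta_u,M,\kappa$, and may change from line to line.

\begin{remark}
The link $g_x$ is the function $F^U(\cdot\mid x)$ of \citet{LZ}, and the H\"older conditions and lower density bounds are theirs. We add a uniform upper bound on the density of $g_x$. We drop their qualitative differentiability conditions, although our hard instances are infinitely differentiable in $y\in(0,1)$. We also drop the requirement that $F^L(Y^H\mid X)$ stay in a compact subset of $(0,1)$, which cannot hold when both densities are positive on a common support.
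\end{remark}

\subsection{The resolved set}

For $h>0$, define the \emph{resolved set}
\[
A_h=\Big\{x\in[0,1]^p:\ \#\{j:\|X_j^L-x\|\le 2h\}>h^{-2\beta_L}\Big\}.
\]
At its points, local averaging estimates $F^L$ with error of order $h^{\beta_L}$. The next result says that this set must be large enough to catch about $h^{-\beta_L}$ HF covariates.

\begin{theorem}\label{thm:lower}
There are constants $c,h_0>0$ with the following property. Let $S$ be HF-blind, let $h\le\min\{h_0,n_H^{-1/p}\}$, and suppose that
\[
n_H\,h^{\beta_L}\sup_{P\in\mathcal P}\E_P|A_h|\le1 .
\]
Then $R(S)\ge c\,h^{\beta_L}/\log(1/h)$. This remains true if $X^H$ is uniform, $g_x$ does not depend on $x$, and $F^L(\cdot\mid x_0)$ is known.
\end{theorem}

No design with $n_L$ points can make $|A_h|$ larger than $4^pn_Lh^{2\beta_L+p}$. Together with a standard bound for the oracle term, this gives a limit that holds for all designs at once.

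\begin{corollary}\label{cor:lower}
For $n_L\ge n_H\ge2$, every HF-blind design satisfies
\[
R(S)\ge c\left\{n_H^{-\beta_u/(2\beta_u+p)}+\frac{(n_Hn_L)^{-\beta_L/(3\beta_L+p)}}{\log n_L}\right\}.
\]
\end{corollary}

\subsection{Why the level is hard to learn}

The hard instances lie in the location--scale model of \citet{LZ}, after a fixed increasing change of the response scale. Both responses are a common rough function $\mu(x)$ plus noise, and the LF noise is Gaussian. The HF noise has an extra narrow component, of mass and width about $\varepsilon$, located at its $\tau$-quantile. The two hypotheses differ only in the phase of an oscillation inside this component. Changing the phase moves the quantile by about $\varepsilon$.

An HF observation reveals the phase only if it comes from the narrow component and $\mu$ is known at its covariate to within one wavelength. The first event has probability about $\varepsilon$. The second requires the covariate to lie in the resolved set. Under the condition of Theorem~\ref{thm:lower}, with high probability no observation meets both requirements. The remaining observations carry almost no information, even jointly.

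\section{The multilevel wrapper}\label{sec:upper}

\subsection{The estimator}

The oracle estimator needs $\varepsilon^{-2}$ HF observations. Wrapping all of them to accuracy $\varepsilon$ would cost a factor $1/\varepsilon$ more than the lower bound. We instead wrap many observations crudely, and use fewer and more accurate ones to correct the bias.

A \emph{matching} of depth $L\ge0$ consists of the following, for each $\ell=0,\dots,L$.
\begin{itemize}
\item A set $I_\ell$ of HF indices, with $\|X_i^H-x_0\|\le H_\ell$ for $i\in I_\ell$.
\item Disjoint blocks $J_{\ell,i}$, $i\in I_\ell$, of $4^\ell$ LF indices each, with $\|X_j^L-X_i^H\|\le h_\ell$ for $j\in J_{\ell,i}$.
\end{itemize}
It also includes a block $J_*$ of $4^L$ LF indices with $\|X_j^L-x_0\|\le h_L$. Different levels, and $J_*$, may reuse the same observations.

\begin{algorithm}[ht]
\caption{Multilevel wrapper}\label{alg}
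\begin{enumerate}[leftmargin=*]
\item For $i\in I_\ell$, let $\hat U_{\ell,i}$ be the fraction of $j\in J_{\ell,i}$ with $Y_j^L\le Y_i^H$. For $\ell\ge1$, let $\hat U'_{\ell,i}$ be the same fraction among the first $4^{\ell-1}$ indices of the block.
\item Put $\hat G(u)=\sum_{\ell=0}^LT_\ell(u)$, where
\[
T_\ell(u)=\frac1{|I_\ell|}\sum_{i\in I_\ell}\big(\one\{\hat U_{\ell,i}\le u\}-\one\{\hat U'_{\ell,i}\le u\}\big).
\]
Omit the second indicator if $\ell=0$, and put $T_\ell=0$ if $I_\ell$ is empty.
\item Estimate the level by $\hat u=\int_0^1\one\{\hat G(u)<\tau\}\,du$.
\item Return $\hat q$, the $\max\{1,\lceil4^L\hat u\rceil\}$-th smallest LF response in $J_*$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $P\in\mathcal P$. Suppose that, given all covariates, the responses are independent with laws $F^H(\cdot\mid X_i^H)$ and $F^L(\cdot\mid X_j^L)$. If the matching depends only on the covariates and $h_\ell^{\beta_L}\le2^{-\ell}$ for every $\ell$, then, conditionally on the covariates,
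\[
\E|\hat q-q_\tau(x_0)|\le C\left\{2^{-L}+\sum_{\ell=0}^L\left(H_\ell^{\beta_u}+h_\ell^{\beta_L}+\frac1{\sqrt{2^\ell\max\{|I_\ell|,1\}}}\right)\right\}.
\]
\end{theorem}

With $\varepsilon=2^{-L}$, level $\ell$ therefore needs only about $2^{-\ell}\varepsilon^{-2}$ HF observations. The finest level needs $1/\varepsilon$, in agreement with Theorem~\ref{thm:lower}.

\subsection{The optimal shift}

The bound suggests nested cubes around $x_0$. From one level to the next, the volume roughly halves and the LF intensity roughly quadruples. Most of the budget goes to the innermost cube. The exact density is given in \eqref{eq:density}.

\begin{corollary}\label{cor:upper}
Let $n_L\ge n_H$. There is a density $f_L$, depending only on $n_H,n_L,x_0,p,\beta_L,\beta_u$, such that i.i.d.\ LF covariates from $f_L$ and Algorithm~\ref{alg} give
\[
\sup_{P\in\mathcal P}\E_P|\hat q-q_\tau(x_0)|\le C\left\{n_H^{-\beta_u/(2\beta_u+p)}+(n_Hn_L)^{-\beta_L/(3\beta_L+p)}\right\}.
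\]
\end{corollary}

Corollaries~\ref{cor:lower} and \ref{cor:upper} together give the rate stated in the abstract. They also show that active learning on the LF data alone gains at most a logarithmic factor over a well-chosen covariate shift.

\section{Three other designs}\label{sec:designs}

\textbf{Power-law shifts.} The same two theorems identify the rate for a family of shifts that runs from no shift to the optimum.

\begin{corollary}\label{cor:power}
Let $t\in[0,1)$, $n_H\ge2$ and $n_L\ge n_H^{1+2\beta_L/p}$. Let the LF covariates be i.i.d.\ on $[0,1]^p$ with density between $c_0\|x-x_0\|^{-tp}$ and $C_0\|x-x_0\|^{-tp}$. Put $r_t=(n_H^tn_L)^{-\beta_L/((2+t)\beta_L+p)}$. Then
\[
c\left\{n_H^{-\beta_u/(2\beta_u+p)}+\frac{r_t}{\log n_L}\right\}\le R(S)\le C\left\{n_H^{-\beta_u/(2\beta_u+p)}+r_t\right\},
\]
where the constants also depend on $t,c_0,C_0$.
\end{corollary}

\textbf{Uniform sampling near the target.} The obvious shift restricts the simulator to a neighborhood of $x_0$. This does not reach the optimal LF term.

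\begin{proposition}\label{prop:two}
\begin{enumerate}[label=(\alph*)]
\item Every design, HF-blind or not, has $R(S)\ge c\,n_H^{-\beta_u/(2\beta_u+p)}$.
\item If $n_L\ge n_H$ and the LF covariates are i.i.d.\ uniform on any cube $B\subset[0,1]^p$ containing $x_0$, then $R(S)\ge c\,(n_Hn_L)^{-\beta_L/(4\beta_L+p)}$.
\end{enumerate}
\end{proposition}

\textbf{Nested designs.} Blindness is essential in Theorem~\ref{thm:lower}. Without it, Algorithm~\ref{alg} becomes a localized form of multilevel nested simulation.

\begin{corollary}\label{cor:nested}
If LF runs may be placed at $x_0$ and at the observed HF covariates, then Algorithm~\ref{alg} attains risk $C\{n_H^{-\beta_u/(2\beta_u+p)}+n_L^{-1/3}\}$, even without Assumption~\ref{ass:class}(iii). For $n_L\ge n_H$ this is the oracle rate.
\end{corollary}

For example, take $p=4$, $\beta_L=1/4$ and $\beta_u=1$, and ignore logarithms. The oracle rate $n_H^{-1/6}$ takes $n_H^3$ LF observations without a shift, and at least $n_H^{7/3}$ with a uniform cube. The best HF-blind design needs $n_H^{13/6}$. A nested design needs at most $n_H^{1/2}$.

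\section{Discussion}

Covariate shift can improve the MFQR rate by a power of the sample size, and the improvement has a limit. In the worst case, an LF model trained without the HF covariates cannot pass that limit, however it is trained or corrected afterwards. When the LF term dominates, telling the simulator where the HF measurements were taken is worth more than any blind design.

Several restrictions remain. The design is tuned to one target point and to known exponents in $(0,1]$. The HF covariate density is assumed bounded above and below. We have not closed the factor $\log n_L$, and we give matching bounds for the best design and for power-law designs rather than for every individual design. Finally, the hard links have bounded but rapidly oscillating densities. A uniform bound on their derivatives might allow faster rates.

\appendix
\section{Technical proofs}

We write $n=n_H$, $N=n_L$, $\beta=\beta_L$ and $\gamma=\beta_u$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The lower bounds use the following form of Le Cam's inequality \citep[see][Chapter~2]{Tsy}. Suppose two priors on $\mathcal P$ give the target the constant values $q^+$ and $q^-$, and the data the mixture laws $Q_+$ and $Q_-$. Then
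\begin{equation}\label{eq:lecam}
R(S)\ge\tfrac12|q^+-q^-|\,\{1-\mathrm{TV}(Q_+,Q_-)\},
\end{equation}
and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$. We also use that a binomial variable $B$ with mean $m$ satisfies
\begin{equation}\label{eq:binom}
\Prob(B>v)\le e^m2^{-v},\qquad \Prob(B\le m/2)\le e^{-m/8}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Put $k=\lceil p/\beta\rceil+1$, $K=(2^p+3)k$ and $z_*=|\Phi^{-1}(\tau)|+1$. Fix $a\in(0,1)$ so small that
\[
1+2ae^{z_*^2}\le\kappa,\qquad 2p\sqrt a\le M,\qquad 2Kap<1 .
\]
Define
\[
\lambda=\log(1/h),\qquad s=\frac{ah^\beta}{\sqrt\lambda},\qquad \eta=as,\qquad \delta=\frac{as}{\sqrt\lambda}=\frac{a^2h^\beta}{\lambda}.
\]
Throughout, $h$ is small, and $o(1)$ refers to $h\to0$, uniformly over the $n$, $N$ and $S$ allowed by the theorem. Recall that $n\le h^{-p}$.

\medskip\noindent\emph{Step 1: two links.}
Let $z$ solve $(1-\eta)\Phi(z)+\eta/2=\tau$, so that $|z|\le z_*$. Consider
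\begin{equation}\label{eq:noise}
f_\pm(w)=(1-\eta)\varphi(w)+\frac\eta s\,\varphi\Big(\frac{w-z}s\Big)\Big\{1\pm\sin\frac{w-z}\delta\Big\}.
\end{equation}
These are probability densities, because the sine is odd. Let $G_\pm$ be their distribution functions, and put $g_\pm=G_\pm\circ\Phi^{-1}$. For $s^2\le1/2$ we have $w^2/2-(w-z)^2/(2s^2)\le z^2$. Hence
\[
g_\pm'(\Phi(w))=\frac{f_\pm(w)}{\varphi(w)}\in\big[1-\eta,\ 1+2ae^{z^2}\big]\subset[1/\kappa,\kappa].
\]
With $\nu=s/\delta=\sqrt\lambda/a$, we have $G_\pm(z)=\tau\mp\eta D$, where
\[
D=\int_0^\infty\varphi(v)\sin(\nu v)\,dv=\frac1\nu\Big\{\varphi(0)+\int_0^\infty\varphi'(v)\cos(\nu v)\,dv\Big\}.
\]
The last integral is $o(1)$ by the Riemann--Lebesgue lemma. So $D\ge1/(4\nu)$ and $\eta D\ge a\delta/4$. The levels $u^\pm=g_\pm^{-1}(\tau)$ therefore satisfy
\begin{equation}\label{eq:gap}
u^+-u^-\ge\frac{a\delta}{2\kappa},\qquad u^\pm\in\Big[\frac\tau\kappa,\ 1-\frac{1-\tau}\kappa\Big].
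\end{equation}

\medskip\noindent\emph{Step 2: a random location function.}
For $j\in\mathbb Z^p$, let
\[
\psi_j(x)=\prod_{r=1}^p\big(1-|x_r-x_{0,r}-hj_r|/h\big)_+ .
\]
These functions sum to one, and at most $2^p$ of them are positive at any point. Let $\mathcal J$ be the set of $j\ne0$ for which $\psi_j$ is not identically zero on $[0,1]^p$. Then $|\mathcal J|\le(2/h)^p$. Put
\[
\mu=\sum_{j\in\mathcal J}\xi_j\psi_j,\qquad \xi_j\ \text{i.i.d. }N(0,s^2).
\]
Note that $\mu(x_0)=0$. Take $X^H$ uniform, and generate
\[
Z^L=\mu(X^L)+W^L,\qquad Z^H=\mu(X^H)+W^H,
\]
with independent noises $W^L\sim N(0,1)$ and $W^H\sim f_\pm$. The observed responses are $Y=\Phi(bZ)$, where $b=\sqrt\kappa$. Observing $Y$ is equivalent to observing $Z$. We have
\[
F^L(y\mid x)=\Phi\big(\Phi^{-1}(y)/b-\mu(x)\big),\qquad F^H=g_\pm\circ F^L .
\]

Let $\mathcal E=\{\max_j|\xi_j|\le\sqrt a\,h^\beta\}$. Since $1/(2a)>p$,
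\[
\Prob(\mathcal E^c)\le2|\mathcal J|\,h^{1/(2a)}=o(1).
\]
On $\mathcal E$,
\[
|\mu(x)-\mu(x')|\le2p\sqrt a\,h^\beta\min\{1,\|x-x'\|/h\}\le M\|x-x'\|^\beta .
\]
Also on $\mathcal E$, the LF density at $y=\Phi(bw)$ is
\[
\frac{\varphi(w-\mu(x))}{b\,\varphi(bw)}\ge\frac1b\exp\Big\{-\frac{b^2\mu(x)^2}{2(b^2-1)}\Big\}\ge\frac1\kappa .
\]
So both models belong to $\mathcal P$ on $\mathcal E$. Their links are constant in $x$, and $F^L(\cdot\mid x_0)$ is fixed. The targets $q^\pm=\Phi(b\Phi^{-1}(u^\pm))$ do not depend on $\xi$, and \eqref{eq:gap} gives $q^+-q^-\ge c\delta$.

Conditioning the prior on $\mathcal E$ changes each mixture law by $o(1)$ in total variation. By \eqref{eq:lecam}, it remains to show that the two unconditioned mixtures are at total variation distance $o(1)$.

\medskip\noindent\emph{Step 3: marked observations.}
Mark each HF observation independently with probability $\eta$. Draw the noise of a marked observation from the second component of \eqref{eq:noise}, and that of an unmarked one from $\varphi$. Let $\mathcal D$ be the data together with the marks. Revealing the marks can only increase the total variation distance.

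Join two marked observations if their covariates are within $2h$, and call the connected components \emph{clusters}. Let $\mathcal G$ be the event that:
\begin{enumerate}[label=(\alph*)]
\item no marked covariate lies in $A_h$ or within $h$ of $x_0$;
\item every marked covariate has at most $h^{-2\beta}$ other HF covariates within $2h$;
\item every cluster has fewer than $k$ members.
\end{enumerate}
This event depends only on the HF covariates, the marks and the LF data. Their joint law does not depend on the sign.

Because the design is HF-blind, the HF covariates and marks are independent of $\xi$ and the LF data. Thus (a) fails with probability at most
\[
\Prob(\mathcal E^c)+n\eta\Big\{\sup_{P\in\mathcal P}\E_P|A_h|+(2h)^p\Big\}\le o(1)+a^2\lambda^{-1/2}+2^p\eta=o(1).
\]
By \eqref{eq:binom}, (b) fails with probability at most $n\,e^{4^p}2^{-h^{-2\beta}}=o(1)$. If (c) fails, the graph contains a tree on $k$ marked observations. There are at most $n^kk^{k-2}$ such labelled trees, so this has probability at most
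\[
n^kk^{k-2}\eta^k(4h)^{p(k-1)}\le Cn\eta^k\le Ch^{\beta k-p}=o(1).
\]
Hence $\Prob(\mathcal G^c)=o(1)$.

\medskip\noindent\emph{Step 4: changing one cluster at a time.}
Let $P_\pm$ be the joint laws of $(\xi,\mathcal D)$. Let $P_0$ be the law obtained by deleting the sine from \eqref{eq:noise}, so that marked noises are $N(z,s^2)$. Condition on the HF covariates and marks, and list the clusters as $\mathcal C_1,\dots,\mathcal C_m$, where $m\le n$. Then
\[
\frac{dP_\pm}{dP_0}=\prod_{r=1}^m\Lambda_r^\pm,\qquad
\Lambda_r^\pm=\prod_{i\in\mathcal C_r}\Big\{1\pm\sin\frac{Z_i^H-\mu(X_i^H)-z}\delta\Big\}.
\]
Under $P_0$, the factors for different $i$ are independent, nonnegative and of mean one. Put $\Pi_r=\prod_{r'<r}\Lambda_{r'}^+\prod_{r'>r}\Lambda_{r'}^-$. Then $\Pi_r\ge0$, $\E_0\Pi_r=1$, and
\begin{equation}\label{eq:tele}
\prod_r\Lambda_r^+-\prod_r\Lambda_r^-=\sum_r(\Lambda_r^+-\Lambda_r^-)\,\Pi_r .
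\end{equation}

Fix $r$, and let $J$ be the set of $j\in\mathcal J$ with $\psi_j(X_i^H)>0$ for some $i\in\mathcal C_r$. Put $\Psi=\sum_{j\in J}\psi_j$, which takes values in $[0,1]$. It vanishes at distance $2h$ or more from the cluster, and hence at all other marked covariates. On $\mathcal G$ we have $|J|\le2^pk$. Moreover $\Psi=1$ at the covariates of the cluster, because $\psi_0$ vanishes there by (a).

Write $\xi=\xi^\perp+\zeta\one_J$, where $\zeta$ is the average of $\xi_j$ over $J$. Then $\zeta\sim N(0,s^2/|J|)$ is independent of $\xi^\perp$. Also $\mu=\mu^\perp+\zeta\Psi$, with $\mu^\perp$ a function of $\xi^\perp$. Let $\mathcal F_r=\sigma(\mathcal D,\xi^\perp)$. Both $\mathcal G$ and $\Pi_r$ are $\mathcal F_r$-measurable.

Under $P_0$ every response is Gaussian, with a mean that is affine in $\zeta$. The rule that selects the LF covariates contributes a factor to the likelihood that does not involve $\xi$. Given $\mathcal F_r$, the variable $\zeta$ is therefore Gaussian. On $\mathcal G$, its precision is
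\[
\frac{|J|}{s^2}+\frac{|\mathcal C_r|}{s^2}+\sum_{i\text{ unmarked}}\Psi(X_i^H)^2+\sum_{j\le N}\Psi(X_j^L)^2
\le\frac{(2^p+1)k}{s^2}+2kh^{-2\beta}\le\frac K{s^2}.
\]

On $\mathcal G$ we can write, with $\mathcal F_r$-measurable angles $\vartheta_i$,
\[
\Lambda_r^+-\Lambda_r^-=2\sum_{\substack{T\subset\mathcal C_r\\ |T|\text{ odd}}}\ \prod_{i\in T}\sin(\vartheta_i-\zeta/\delta).
\]
A product of an odd number of these sines is a linear combination of the functions $e^{\mathrm i l\zeta/\delta}$ with $l$ odd. The absolute values of its coefficients sum to at most one. Since $l\ne0$, the Gaussian characteristic function gives, on $\mathcal G$,
\[
\big|\E_0(\Lambda_r^+-\Lambda_r^-\mid\mathcal F_r)\big|\le2^k\exp\Big(-\frac{s^2}{2K\delta^2}\Big)=2^kh^{1/(2Ka^2)} .
\]
Combining this with \eqref{eq:tele} and the tower property,
\begin{align*}
\E_0\Big[\one_{\mathcal G}\Big|\E_0\Big(\prod_r\Lambda_r^+-\prod_r\Lambda_r^-\,\Big|\,\mathcal D\Big)\Big|\Big]
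&\le\sum_r\E_0\Big[\one_{\mathcal G}\,\Pi_r\,\big|\E_0(\Lambda_r^+-\Lambda_r^-\mid\mathcal F_r)\big|\Big]\\
&\le2^kh^{1/(2Ka^2)-p}=o(1).
\end{align*}
Now average over the HF covariates and marks. The left side becomes the $L^1$ distance on $\mathcal G$ between the two laws of $\mathcal D$. Adding $\Prob(\mathcal G^c)$ shows that their total variation distance is $o(1)$. By \eqref{eq:lecam}, $R(S)\ge c\delta$, as claimed.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

\begin{proof}
Let $\phi_v(y)=ye^v/(1-y+ye^v)$ on $[0,1]$. Then
\[
\phi_v\circ\phi_{v'}=\phi_{v+v'},\qquad e^{-|v|}\le\phi_v'\le e^{|v|},\qquad |\phi_v-\phi_{v'}|\le|v-v'| .
\]
For $|v|\le1$, the KL divergence of the uniform law from $\phi_v$ is at most $Cv^2$. Take $X^H$ uniform, $F^L(\cdot\mid x)=\phi_{a(x)}$ and $g_x=\phi_{b(x)}$, so that $F^H(\cdot\mid x)=\phi_{a(x)+b(x)}$. We compare $a=b=0$ with three alternatives:
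\begin{enumerate}[label=(\roman*)]
\item $a=0$ and $b(x)=(\varepsilon-M\|x-x_0\|^\gamma)_+$;
\item $a(x)=(\varepsilon-M\|x-x_0\|^\beta)_+$ and $b=0$;
\item $a(x)=-\min\{\varepsilon,M\operatorname{dist}(x,B)^\beta\}$ and $b=\varepsilon$.
\end{enumerate}
For $\varepsilon\le\min\{1,\log\kappa\}$, each lies in $\mathcal P$ and moves $q_\tau(x_0)$ by at least $c\varepsilon$. By \eqref{eq:lecam}, it suffices to keep the KL divergence bounded.

In (i) the LF model is unchanged, so $\mathrm{KL}\le Cn\varepsilon^{2+p/\gamma}$ for any design. Taking $\varepsilon=cn^{-\gamma/(2\gamma+p)}$ proves (a).

For (b), take $\varepsilon=c(nN)^{-\beta/(4\beta+p)}$. Since $N\ge n$, we have $n\varepsilon^{2+p/\beta}\le1$. If $|B|\ge1/(n\varepsilon^2)$, then (ii) gives
\[
\mathrm{KL}\le C(n+N/|B|)\,\varepsilon^{2+p/\beta}\le C(1+nN\varepsilon^{4+p/\beta})\le C .
\]
Otherwise use (iii). It leaves the LF model unchanged on $B$, and changes the HF model only within distance $(\varepsilon/M)^{1/\beta}$ of $B$. Hence $\mathrm{KL}\le Cn\varepsilon^2(|B|+\varepsilon^{p/\beta})\le C$.
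\end{proof}

\subsection{Proof of Corollary~\ref{cor:lower}}

\begin{proof}
Proposition~\ref{prop:two}(a) gives the first term. The count that defines $A_h$ has integral at most $N(4h)^p$, so $|A_h|\le4^pNh^{2\beta+p}$. Put $h=\min\{h_0,1/4\}\,(nN)^{-1/(3\beta+p)}$. Then $nh^\beta|A_h|\le1$ and $\log(1/h)\le C\log N$.

If $h\le n^{-1/p}$, Theorem~\ref{thm:lower} gives the second term. Otherwise $N^p<n^{3\beta}$, which forces $p<3\beta$. In that case
\[
(nN)^{-\beta/(3\beta+p)}\le n^{-2\beta/(3\beta+p)}\le n^{-1/3}\le n^{-\gamma/(2\gamma+p)},
\]
so the first term already dominates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Condition on the covariates and write $g=g_{x_0}$. The variables
\[
U_i=F^L(Y_i^H\mid X_i^H)\sim g_{X_i^H},\qquad V_j=F^L(Y_j^L\mid X_j^L)\sim\mathrm{Unif}[0,1]
\]
are independent. Let $\Delta$ denote the expression in braces in the theorem.

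\medskip\noindent\emph{Step 1: one wrapped observation.}
Fix $u\in(0,1)$, $i\in I_\ell$, and a set of $m$ indices from $J_{\ell,i}$. Let $\hat U$ be the fraction of their responses that are at most $Y_i^H$, and put $k=\lfloor mu\rfloor+1\le m$. Write $Y_{(k)}$ and $V_{(k)}$ for order statistics within this set. Since $F^L(\cdot\mid X_i^H)$ is strictly increasing,
\[
\hat U\le u\iff Y_i^H<Y_{(k)}\iff U_i<W,\qquad W:=F^L(Y_{(k)}\mid X_i^H).
\]
Each $F^L(Y_j^L\mid X_i^H)$ is within $Mh_\ell^\beta$ of $V_j$. Hence $|W-V_{(k)}|\le Mh_\ell^\beta$.

The variable $V_{(k)}$ has the $\mathrm{Beta}(k,m+1-k)$ law, so $\E|V_{(k)}-u|\le2m^{-1/2}$. Put $b^{(m)}(u)=\E\,g(V_{(k)})$, which depends only on $m$, $u$ and $g$. Since $U_i$ is independent of $W$, Assumption~\ref{ass:class}(iv) gives
\begin{align}
|\Prob(\hat U\le u)-b^{(m)}(u)|&\le MH_\ell^\gamma+\kappa Mh_\ell^\beta,\label{eq:bias}\\
\Prob\big(\one\{\hat U\le u\}\ne\one\{U_i\le u\}\big)&\le\kappa\,(2m^{-1/2}+Mh_\ell^\beta),\label{eq:strong}\\
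|b^{(m)}(u)-g(u)|&\le2\kappa m^{-1/2}.\label{eq:weak}
\end{align}

\medskip\noindent\emph{Step 2: the multilevel sum.}
Write $b_\ell=b^{(4^\ell)}(u)$ and $b_{-1}=0$. Suppose $I_\ell$ is nonempty. By \eqref{eq:bias}, $\E T_\ell(u)$ is within $C(H_\ell^\gamma+h_\ell^\beta)$ of $b_\ell-b_{\ell-1}$. The summands of $T_\ell(u)$ are independent, because the blocks are disjoint. Each has second moment at most $C2^{-\ell}$, by \eqref{eq:strong} and $h_\ell^\beta\le2^{-\ell}$. Thus
\[
\|T_\ell(u)-(b_\ell-b_{\ell-1})\|_2\le C\Big\{H_\ell^\gamma+h_\ell^\beta+\big(2^\ell\max\{|I_\ell|,1\}\big)^{-1/2}\Big\}.
\]
This also holds if $I_\ell$ is empty, since $|b_\ell-b_{\ell-1}|\le C2^{-\ell}$ by \eqref{eq:weak}. Summing over $\ell$ by the triangle inequality, and using \eqref{eq:weak} for $b_L$, gives
\[
\|\hat G(u)-g(u)\|_2\le C\Delta\qquad\text{for every }u\in(0,1).
\]

\medskip\noindent\emph{Step 3: inversion.}
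Put $u_0=u_\tau(x_0)=\int_0^1\one\{g(u)<\tau\}\,du$. If $\one\{\hat G(u)<\tau\}$ and $\one\{g(u)<\tau\}$ differ, then
\[
|\hat G(u)-g(u)|\ge|g(u)-\tau|\ge|u-u_0|/\kappa .
\]
By Fubini's theorem and Chebyshev's inequality,
\[
\E|\hat u-u_0|\le\int_0^1\min\Big\{1,\frac{C\Delta^2}{(u-u_0)^2}\Big\}\,du\le C\Delta .
\]

Now let $m=4^L$ and $k=\max\{1,\lceil m\hat u\rceil\}$. As in Step~1, $F^L(\hat q\mid x_0)$ is within $Mh_L^\beta$ of the $k$-th smallest $V_j$ in $J_*$. That order statistic is within $D_m+1/m$ of $\hat u$, where $D_m$ is the Kolmogorov--Smirnov statistic of these $V_j$. The Dvoretzky--Kiefer--Wolfowitz inequality $\Prob(D_m>v)\le2e^{-2mv^2}$ gives $\E D_m\le Cm^{-1/2}$. Finally, $|\hat q-q_\tau(x_0)|\le\kappa|F^L(\hat q\mid x_0)-u_0|$ by Assumption~\ref{ass:class}(ii).
\end{proof}

\subsection{Matchings from an i.i.d.\ LF sample}

Let $\varepsilon=2^{-L}\ge n^{-\gamma/(2\gamma+p)}$ with $L\ge0$. Put
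\[
\theta=\frac1{2p+4},\qquad \omega_\ell=2^{-\theta\min\{\ell,L-\ell\}},\qquad k_\ell=\frac{2^{-\ell}}{\omega_\ell^2\,\varepsilon^2},\qquad h=\min\{\varepsilon^{1/\beta},n^{-1/p}\}.
\]
Then $1\le k_\ell\le\varepsilon^{-2}\le n$, and
\begin{equation}\label{eq:sums}
\sum_{\ell=0}^L(2^\ell k_\ell)^{-1/2}=\varepsilon\sum_{\ell=0}^L\omega_\ell\le C\varepsilon,\qquad
\sum_{\ell=0}^L\Big(\frac{k_\ell}n\Big)^{\gamma/p}\le C(n\varepsilon^2)^{-\gamma/p}\le C\varepsilon .
\end{equation}
Let $H_\ell$ be the smallest power of $1/2$ with $H_\ell^p\ge k_\ell/n$. Let $h_\ell$ be the largest power of $1/2$ that is at most $h\,2^{-\theta(L-\ell)}$. Then $h_\ell\le n^{-1/p}\le H_\ell$. Let $B_\ell\subset[0,1]^p$ be a closed dyadic cube of side $H_\ell$ containing $x_0$.

Since $\theta(p+2)=1/2$, these choices give, for $t\in[0,1]$,
\begin{equation}\label{eq:cost}
4^\ell h_\ell^{-p}H_\ell^{tp}\le C\,h^{-p}(n\varepsilon^2)^{-t}\,2^{(2-t)\ell+(L-\ell)/2}
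\le\frac{C\,2^{-(L-\ell)/2}}{h^p\,n^t\,\varepsilon^{2+t}} .
\end{equation}

\begin{lemma}\label{lem:iid}
Suppose the LF covariates are i.i.d.\ with a density $f_L$ such that $Nf_L\ge2\cdot4^\ell h_\ell^{-p}$ on $B_\ell$ for every $\ell\le L$. Then Algorithm~\ref{alg}, with a suitable matching, has risk at most $C\varepsilon$ over $\mathcal P$.
\end{lemma}

\begin{proof}
Cut $B_\ell$ into cells of side $h_\ell$. Call a cell \emph{good} if it contains at least one HF covariate and at least $4^\ell$ LF covariates. From each good cell, put the first HF index in $I_\ell$, and use the first $4^\ell$ LF indices as its block.

Since $nh_\ell^p\le1$, a cell contains an HF covariate with probability at least $nh_\ell^p/(2\kappa)$. By \eqref{eq:binom}, it independently contains enough LF covariates with probability at least $1-e^{-1/4}$. Hence $m_\ell:=\E|I_\ell|\ge c\,nH_\ell^p\ge c\,k_\ell$.

Increasing events that concern two different multinomial counts are nonpositively correlated \citep{JP}. Applying this to each of the two independent samples shows that the indicators of good cells are nonpositively correlated. So $\operatorname{Var}|I_\ell|\le m_\ell$, and Chebyshev's inequality gives
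\[
\E\max\{|I_\ell|,1\}^{-1/2}\le(m_\ell/2)^{-1/2}+\min\{1,4/m_\ell\}\le Ck_\ell^{-1/2}.
\]

Take $J_*$ from a level-$L$ cell whose closure contains $x_0$. By \eqref{eq:binom}, this cell has fewer than $4^L$ LF covariates with probability at most $e^{-4^L/4}\le C\varepsilon$. In that case return $1/2$, with loss at most one. Otherwise Theorem~\ref{thm:upper} applies, because $h_\ell^\beta\le\varepsilon2^{-\theta\beta(L-\ell)}\le2^{-\ell}$. Averaging its bound and using \eqref{eq:sums} proves the lemma.
\end{proof}

In the next three proofs, $\varepsilon$ is the smallest number of the form $2^{-L}$, $L\ge0$, that is at least $K_0$ times the claimed upper rate. Here $K_0\ge1$ is a large constant. If there is no such number, the claim is trivial, because the loss is at most one.

\subsection{Proof of Corollary~\ref{cor:upper}}

\begin{proof}
Define
\begin{equation}\label{eq:density}
f_L=\frac1{N_*}\sum_{\ell=0}^L2\cdot4^\ell h_\ell^{-p}\,\one_{B_\ell},\qquad N_*=\sum_{\ell=0}^L2\cdot4^\ell h_\ell^{-p}H_\ell^p .
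\end{equation}
By \eqref{eq:cost} with $t=1$, and with a constant that depends only on $p$,
\[
N_*\le\frac C{h^pn\varepsilon^3}=C\max\Big\{\frac{\varepsilon^{-3-p/\beta}}n,\ \varepsilon^{-3}\Big\}.
\]
The first entry of the maximum is at most $N/K_0^3$ by the choice of $\varepsilon$. The second is at most $n^{3\gamma/(2\gamma+p)}/K_0^3\le N/K_0^3$. So $N_*\le N$ for large $K_0$, and Lemma~\ref{lem:iid} applies.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:power}}

\begin{proof}
By definition, $n^tNr_t^{2+t+p/\beta}=1$. The condition $N\ge n^{1+2\beta/p}$ implies $r_t^{1/\beta}\le n^{-1/p}$.

For the upper bound, $\varepsilon\ge K_0r_t$ and $h\ge r_t^{1/\beta}$. So \eqref{eq:cost} gives $4^\ell h_\ell^{-p}H_\ell^{tp}\le CN/K_0^2$. On $B_\ell$ we have $f_L\ge c_0H_\ell^{-tp}$. Hence Lemma~\ref{lem:iid} applies for large $K_0$.

For the lower bound, put $h=c_1r_t^{1/\beta}$ with $c_1$ small, so that $h\le\min\{h_0,n^{-1/p}\}$. Put $\rho=(2^{p+1}nh^\beta)^{-1/p}$. Since $n\le h^{-p}$ and $h$ is small, $\rho\ge4h$. If $\|x-x_0\|>\rho$, the expected number of LF covariates within $2h$ of $x$ is at most
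\[
C_0N(\rho/2)^{-tp}(4h)^p\le CNn^th^{t\beta+p}\le h^{-2\beta}/2 .
\]
By \eqref{eq:binom}, such a point lies in $A_h$ with probability at most $\exp(-h^{-2\beta}/6)$. Therefore
\[
nh^\beta\,\E|A_h|\le nh^\beta(2\rho)^p+h^{-p}\exp(-h^{-2\beta}/6)\le1 .
\]
Theorem~\ref{thm:lower} and Proposition~\ref{prop:two}(a) give the two terms.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nested}}

\begin{proof}
Let $I_\ell$ index the $\lceil k_\ell\rceil$ HF covariates nearest to $x_0$, and let $H_\ell$ now be their largest distance from $x_0$. Make $4^\ell$ LF runs at each of them, and $4^L$ runs at $x_0$. This uses
\[
4^L+\sum_{\ell=0}^L\lceil k_\ell\rceil4^\ell\le C\varepsilon^{-3}\le N
\]
runs for large $K_0$. All $h_\ell$ are zero, so the proof of Theorem~\ref{thm:upper} does not use Assumption~\ref{ass:class}(iii).

The ball of radius $H_\ell$ around $x_0$ has HF probability at least $H_\ell^p/\kappa$. This probability is a uniform order statistic with mean $\lceil k_\ell\rceil/(n+1)$. By Jensen's inequality, $\E H_\ell^\gamma\le C(k_\ell/n)^{\gamma/p}$. Theorem~\ref{thm:upper} and \eqref{eq:sums} now bound the risk by $C\varepsilon$. If $N\ge n$, then $N^{-1/3}\le n^{-\gamma/(2\gamma+p)}$, which gives the last claim.
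\end{proof}

\end{document}
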